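# When the Proximal Line Search Descends: Non-Obtuse Regularizers and a Sharp Condition-Number Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou and Dai recently introduced a proximal line search that damps a Newton step while keeping the kinks at its endpoint. Their descent proof requires a separable polyhedral regularizer and a step confined to one affine piece. We determine how far each restriction can be removed. For confined steps in dimension at least three, the search descends for every metric if and only if no affine piece has an obtuse dihedral angle. SLOPE, OSCAR and the clustered lasso satisfy this condition. The fused lasso does not, and backtracking can then fail to terminate even with an exact Hessian and an exact step. For unconfined steps, every non-affine polyhedral regularizer in dimension at least two has the same critical condition number, $9+4\sqrt5$. We extend global convergence, finite identification and superlinear convergence to all non-obtuse regularizers and, with a modified path, to all polyhedral ones.

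## I. Introduction

We study line searches for the composite problem
$$\min_{x\in\mathbb R^n}F(x):=q(x)+h(x),\tag{1}$$
with $q$ smooth and $h$ convex. Suppose that a quadratic model with gradient $g=\nabla q(x)$ and matrix $B\succ0$ proposes the point $y=x+p\ne x$. Uniform damping of $p$ loses the zeros and ties that first appear at $y$. Zhou and Dai [1] set
$$\beta=\frac{p^\top Bp}{\|p\|^2},\qquad v=\Pi_{\partial h(y)}(-g-\beta p),\tag{2}$$
and backtrack instead along the path
$$z(\lambda)=\operatorname{prox}_{h/\lambda}\big(x+(\beta p+v)/\lambda\big),\qquad\lambda\ge\beta,\tag{3}$$
which starts at $z(\beta)=y$. For fixed $\gamma>1$ and $\eta\in(0,1)$, they accept the first $\lambda\in\{\beta,\gamma\beta,\gamma^2\beta,\dots\}$ with
$$F(z(\lambda))\le F(x)-\tfrac{\eta\lambda}{2}\|z(\lambda)-x\|^2.\tag{4}$$

They prove descent coordinate by coordinate, for separable polyhedral $h$ and steps that cross no kink. The construction itself uses neither assumption. It would be useful for penalties that fuse coordinates, since ties are as easily lost as zeros. We therefore ask: *for which regularizers and which metrics is (3) a descent path?* Table I gives the answer for some common penalties.

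**Table I.** Descent for all metrics, with steps confined to one affine piece ($n\ge3$).

| Regularizer | Descent |
|---|---|
| Separable polyhedral [1] | yes |
| SLOPE [2] with strictly decreasing positive weights, including OSCAR [3] | yes |
| Clustered lasso [4] with positive weights | yes |
| Total variation on a graph | iff every component is complete |
| Fused lasso, $\ell_\infty$ norm | no |

### A. Related Works

Proximal Newton methods are commonly globalized by a search on the segment $[x,y]$ [5]. Identification by inexact proximal Newton steps is studied in [6]. Other methods interleave Newton and proximal gradient steps [7], including a recent method for general polyhedral regularizers [8]. We know of no analysis of (3) beyond [1].

The closest negative result concerns two-metric projection methods, where the Euclidean projection of a scaled gradient step can increase the objective [9]. Those methods restore descent by restricting the metric. In our setting $y-x$ is always a descent direction, and any failure is caused by the path.

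Polyhedra without obtuse dihedral angles go back to Coxeter [10]. The same condition governs order-preserving projections onto cones [11]. Leung and Reiner [12] relate it to the convexity of stars in a normal fan, and Step 1 of Appendix C is a version of that observation. The splitting argument in Lemma 1(b) is standard for root systems.

### B. Our contribution

- *A geometric characterization.* For confined steps, the closed form and the descent bound of [1] extend exactly to non-obtuse regularizers, with the same constant (Theorem 1). For the others, no rule built from $(x,y,\beta,v)$ alone can both descend and retain structure (Proposition 2).
- *A sharp threshold.* For unconfined steps, the path descends for every convex $h$ if the condition number of $B$ is below $9+4\sqrt5\approx17.94$. Above this value it can fail for each non-affine polyhedral $h$ (Theorem 2).
- *Convergence without separability.* The three convergence guarantees of [1] hold for all non-obtuse regularizers. A modified path gives them for all polyhedral regularizers (Theorems 3–5).

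### C. Notations

For a convex set $C$, we write $\Pi_C$, $T_C$, $N_C$ and $\operatorname{ri}C$ for the Euclidean projection, tangent cone, normal cone and relative interior. We set $\operatorname{par}C=\operatorname{span}(C-C)$. For $\kappa\ge1$, let
$$\rho(\kappa)=\frac{\kappa-1}{2\sqrt\kappa}.$$
This function is increasing, and $\rho(9+4\sqrt5)=2$.

## II. Preliminaries

Unless stated otherwise, $h:\mathbb R^n\to\mathbb R$ is convex and polyhedral.

### A. Polyhedral structure of $h$

A *cell* is a maximal $n$-dimensional polyhedron $C$ on which $h$ is affine. Let $a_C$ be the gradient of $h$ on $C$, and let $n_i$ be the unit outer normals of its facets. For $y\in C$, let $I_C(y)$ index the facets through $y$. We use the standard relations
$$\partial h(y)=\operatorname{conv}\{a_{C'}:C'\ni y\}\subseteq a_C+N_C(y),\qquad T_C(y)=N_{\partial h(y)}(a_C).\tag{5}$$
Comparing the largest subspaces of the last two cones gives
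$$\operatorname{span}\{n_i:i\in I_C(y)\}=\operatorname{par}\partial h(y).\tag{6}$$

**Definition 1.** A cell is *non-obtuse* if $\langle n_i,n_j\rangle\le0$ for all distinct facets $i,j$. The function $h$ is *non-obtuse* if all its cells are.

Two facets are *adjacent* if they meet in dimension $n-2$. Part (a) below identifies Definition 1 with the absence of obtuse dihedral angles.

**Lemma 1.**
(a) A cell is non-obtuse if $\langle n_i,n_j\rangle\le0$ for all adjacent facets.

(b) In a non-obtuse cell, let $k=\sum_{i\in I}s_in_i$ satisfy $\langle n_i,k\rangle\le0$ whenever $s_i>0$. Then $-k\in\operatorname{cone}\{n_i:i\in I\}$.

*Proof.* See Appendix A.

### B. Steps and the proximal path

Write
$$\Delta(d)=\langle g,d\rangle+h(x+d)-h(x),\qquad d(\lambda)=z(\lambda)-x,\qquad c=-g-\beta p-v.$$
By (2), $c\in N_{\partial h(y)}(v)$. A step is *confined* if $x$ and $y$ lie in a common cell. It is *exact* if $y$ minimizes the model over $\mathbb R^n$, that is, if $-g-Bp\in\partial h(y)$. An exact step satisfies $\Delta(p)\le-\beta\|p\|^2$.

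**Lemma 2.** Let $h$ be closed, proper and convex, with $h(x)<\infty$ and $\partial h(y)\neq\emptyset$. For $\lambda\ge\beta$, put $u=\lambda d(\lambda)-\beta p$. Then $v-u\in\partial h(z(\lambda))$, $\langle p,u\rangle\ge0$, and
$$\lambda\,\Delta(d(\lambda))\le\beta\Delta(p)-\langle\beta p+c+u,\,u\rangle.\tag{7}$$
In particular, $\langle d(\lambda),p\rangle\ge(\beta/\lambda)\|p\|^2$.

*Proof.* See Appendix B.

When $\Delta(p)<0$, only the term $\langle c,u\rangle$ in (7) can obstruct descent.

We say that the search *breaks down at $\kappa$* if there are a strongly convex $C^2$ function $q$ with Lipschitz gradient and a point $x$ such that:

- $B=\nabla^2q(x)$ has condition number $\kappa$;
- the exact step is nonzero, and its path satisfies $F(z(\lambda))>F(x)$ for **every** $\lambda\ge\beta$.

Backtracking then never terminates, for any $\gamma$ and $\eta$. All our counterexamples use the following construction.

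**Lemma 3.** Let $p=y-x\ne0$, $\beta>0$ and $v\in\partial h(y)$. Let $c\in N_{\partial h(y)}(v)$ satisfy $c\perp p$ and $\|c\|=\rho(\kappa)\beta\|p\|$. Put $g=-\beta p-v-c$.

(a) For some $B\succ0$ with condition number $\kappa$, the step $p$ is exact and (2) returns $\beta$ and $v$.

(b) Let $\zeta\in\partial h(x)$ and $s=\beta p+v-\zeta$. If $\zeta\in\partial h(x+\tau s)$ for all small $\tau>0$ and $\langle s+c,s\rangle<0$, then the search breaks down at $\kappa$ on this step.

*Proof.* See Appendix B.

## III. Descent Along the Proximal Path

Section III-A characterizes descent for confined steps. Section III-B shows that the obstruction is not specific to formula (3). Section III-C removes confinement.

### A. Confined steps

As in [1], set $\sigma(\vartheta)=1-\frac1{4(1-\vartheta)}$ for $0\le\vartheta<\frac12$.

**Theorem 1.** For $n\ge3$, the following are equivalent.

(i) $h$ is non-obtuse.

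(ii) For every confined step, every $v\in\partial h(y)$ and all $\lambda\ge\beta>0$, the path (3) satisfies
$$d(\lambda)=\frac1\lambda\Big(\beta p+v-\Pi_{\partial h(y)}\big(v-(\lambda-\beta)p\big)\Big).\tag{8}$$

(iii) For every $g$, $B\succ0$, $\vartheta\in[0,\frac12)$ and confined step with $\Delta(p)\le-(1-\vartheta)\beta\|p\|^2$,
$$\Delta(d(\lambda))\le-\sigma(\vartheta)\,\lambda\|d(\lambda)\|^2\qquad\text{for all }\lambda\ge\beta.\tag{9}$$

(iv) The search never breaks down on a confined step.

More precisely, suppose that two adjacent facets of a cell have $\chi=\langle n_1,n_2\rangle>0$. Then the search breaks down on a confined step at every $\kappa$ with $\chi\rho(\kappa)>2$. The implications (i)⇒(ii)⇒(iii)⇒(iv) hold for all $n$.

*Proof.* See Appendix C.

For separable $h$, (8) and (9) reduce to Theorem 1 of [1]. In general, the path need not stay in the cell of the step. The proof shows that it stays in the union of the cells through $y$.

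For generalized lasso penalties, the condition can be read from the matrix.

**Proposition 1.** Let $h(x)=\|Dx\|_1$, where $D$ has no zero row. Let $R$ be the set of nonzero multiples of its rows.

(a) $h$ is non-obtuse if and only if, for all linearly independent $\alpha,\alpha'\in R$ with $\langle\alpha,\alpha'\rangle<0$, there is $s>0$ with $\alpha+s\alpha'\in R$.

(b) Suppose that $h$ is non-obtuse and that the rows cannot be split into two nonempty, mutually orthogonal sets. Then $D$ has at least $r(r+1)/2$ rows, where $r=\operatorname{rank}D$.

*Proof.* See Appendix D.

Every root system satisfies the condition in (a), because the reflection of $\alpha$ in $\alpha'^\perp$ has the required form. By (b), an indecomposable penalty needs quadratically many rows to satisfy it.

Table I now follows. The clustered lasso has the rows $e_i$ and $e_i-e_j$, which satisfy (a). For graph total variation, (a) says that edges $ij$ and $jk$ force the edge $ik$. The fused lasso violates (a) at the pair $e_1-e_2$, $e_2-e_3$. Up to signed permutations and scaling, a SLOPE cell has the normals $e_{i+1}-e_i$ and $-e_n$, whose pairwise inner products are nonpositive. A cell of the $\ell_\infty$ norm has both $e_2-e_1$ and $e_3-e_1$ as normals.

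### B. Other paths built from the same data

The path (3) sees $g$ and $B$ only through $(x,y,\beta,v)$. We now show that no other use of these data avoids the angle condition.

Given such data and $L>0$, call $q(x+d)=\langle g,d\rangle+\frac L2\|d\|^2$ *consistent* if, for some $B\succ0$, the step to $y$ is exact and (2) returns $\beta$ and $v$. Call a point $z$ *safe* if $\partial h(z)\supseteq\partial h(y)$ and $F(z)\le F(x)$ for every consistent $q$. The inclusion says that $z$ keeps all the kinks of $y$.

**Proposition 2.** For $n\ge3$, $h$ is non-obtuse if and only if the following holds. For every subdifferential $P$ of $h$, every $v\in\operatorname{ri}P$ and all $\beta,L>0$, every sufficiently short confined step with $\partial h(y)=P$ has a safe point. In that case $z(\max\{\beta,L\})$ is safe.

*Proof.* See Appendix E.

### C. Unconfined steps

Once a step may cross kinks, the angles no longer affect the threshold.

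**Theorem 2.**
(a) Let $h$ be any closed proper convex function with $h(x)<\infty$. Let $B$ have condition number $\kappa<9+4\sqrt5$. Every exact step satisfies
$$\Delta(d(\lambda))\le-\tfrac38\big(2-\rho(\kappa)\big)\lambda\|d(\lambda)\|^2\qquad\text{for all }\lambda\ge\beta.\tag{10}$$
Hence backtracking terminates if $\nabla q$ is Lipschitz and $\eta<\frac34(2-\rho(\kappa))$.

(b) For every non-affine polyhedral $h$ with $n\ge2$, the search breaks down at every $\kappa>9+4\sqrt5$.

(c) Let $h(x)=\sum_i|x_{i+1}-x_i|$ with $n=2N+1\ge3$. The search breaks down on a confined step whenever $\rho(\kappa)>2+2/N$.

*Proof.* See Appendix F.

By (b), the box constraints in [1] cannot be dropped, even for the $\ell_1$ norm. By (c), confinement gives no better threshold for long total variation problems.

## IV. Convergence Analysis

This section carries the method of [1] over to non-separable $h$. For non-obtuse $h$ we keep the path (3). Otherwise, Proposition 2 shows that more data are needed, and we bend the path with the gradient, in the spirit of the dogleg method [13]:
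$$\hat z(\lambda)=\operatorname{prox}_{\tau h}(w-\tau g),\qquad w=x+\frac\beta\lambda p,\qquad\tau=\frac1\lambda\Big(1-\frac\beta\lambda\Big).\tag{11}$$
Again $\hat z(\beta)=y$, and a trial costs one proximal evaluation and no new gradient.

**Assumption 1.** The gradient $\nabla q$ is $L$-Lipschitz, and $\{F\le F(x_0)\}$ is compact. The function $q$ may be nonconvex.

**Algorithm 1.** Fix $\gamma>1$, $\eta\in(0,\frac12]$, $0<m\le M$ and $\vartheta_k\in[0,\frac12)$. For $k=0,1,\dots$:

1. Let $g_k=\nabla q(x_k)$, and let $r_k$ be the shortest vector in $g_k+\partial h(x_k)$. Stop if $r_k=0$.
2. Choose a cell, with gradient $a_k$, and a face $\Phi_k$ of it that contains $x_k-sr_k$ for all small $s\ge0$. The face may be the whole cell.
3. Choose $mI\preceq B_k\preceq MI$. Find $y_k=x_k+p_k\in\Phi_k$ and a residual $\varepsilon_k$ with
$$\varepsilon_k\in g_k+a_k+B_kp_k+N_{\Phi_k}(y_k),\qquad\varepsilon_k^\top B_k^{-1}\varepsilon_k\le\vartheta_k^2\,p_k^\top B_kp_k.\tag{12}$$
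4. Backtrack with the test (4), along (3) if $h$ is non-obtuse and along (11) otherwise. Call the accepted parameter $\lambda_k$ and the accepted point $x_{k+1}$.

For separable $h$, the box used in [1] is an admissible $\Phi_k$. Below we assume that the algorithm does not stop.

**Theorem 3.** Under Assumption 1, $\lambda_k\le\bar\lambda:=\max\{M,6\gamma L\}$, both $p_k$ and $x_{k+1}-x_k$ tend to zero, and every accumulation point is stationary.

*Proof.* See Appendix G.

### A. Finite identification

**Assumption 2.** An accumulation point $x^\star$ satisfies $-\nabla q(x^\star)\in\operatorname{ri}\partial h(x^\star)$. The function $q$ is $C^2$ near $x^\star$, and $\Pi_{\mathcal T}\nabla^2q(x^\star)$ is nonsingular on $\mathcal T=(\operatorname{par}\partial h(x^\star))^\perp$.

**Theorem 4.** Under Assumptions 1 and 2, $x_k\to x^\star$. Moreover, $x_k,y_k\in x^\star+\mathcal T$ for all large $k$.

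*Proof.* See Appendix H.

The corresponding result in [1] bounds the margin used to release kinks. Theorem 4 needs no such bound, because $\Phi_k$ may be as large as a full cell.

### B. Local convergence rate

**Theorem 5.** Suppose in addition that $\vartheta_k\to0$ and $\|\Pi_{\mathcal T}(B_k-\nabla^2q(x_k))p_k\|=o(\|p_k\|)$. Then $x_{k+1}=y_k$ for all large $k$, and $\|x_{k+1}-x^\star\|=o(\|x_k-x^\star\|)$.

*Proof.* See Appendix H.

## V. A Numerical Example

The following instance can be checked by hand. Let $h(x)=2|x_1-x_2|+2|x_2-x_3|$ and
$$x=(0,0,1),\qquad y=(3,2,2),\qquad g=(15,-21,-20).$$
Both points lie in the cell $\{x_2\le x_1,\ x_2\le x_3\}$, whose dihedral angle is $120^\circ$.

Take any $B\succ0$ with $Bp=(-17,22,21)$. Then $\beta=1$ and $v=-g-Bp=(2,-1,-1)\in\partial h(y)$. The step is exact, with $\Delta(p)=-17$. For $\lambda\ge6$, the subgradient $(1,-3,2)$ certifies that
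$$z(\lambda)=x+(4,4,-2)/\lambda,\qquad\Delta(d(\lambda))=4/\lambda>0.$$
Thus the segment to $y$ leaves $x$ downhill, while the proximal path leaves it uphill.

## VI. Conclusion

The proximal line search works for separable regularizers because boxes have no obtuse angles. For confined steps and arbitrary metrics, this angle condition is necessary and sufficient in dimension at least three. For unconfined exact steps, descent is governed by the condition number, with threshold $9+4\sqrt5$. We have not tested Algorithm 1 computationally.

## Appendix A. Proof of Lemma 1

(a) Within its hyperplane, facet $i$ is cut out by the inequalities of the facets adjacent to it. Take $w$ in the relative interior of any other facet $j$. Its projection onto that hyperplane is $w+sn_i$ with $s>0$. By hypothesis, moving along $n_i$ preserves the adjacent inequalities. So $w+sn_i$ lies in facet $i$, and hence in the cell. This forces $\langle n_j,n_i\rangle\le0$.

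(b) Write $k=k_+-k_-$, where $k_\pm=\sum_i\max\{\pm s_i,0\}\,n_i$. The two sums involve different facets, so $\langle k_+,k_-\rangle\le0$. Hence $0\ge\langle k_+,k\rangle\ge\|k_+\|^2$, and $k=-k_-$. ∎

## Appendix B. Proofs of Lemmas 2 and 3

*Lemma 2.* Write $z=z(\lambda)$. The optimality condition for (3) is $\zeta:=v-u\in\partial h(z)$. Since $\lambda(z-y)=u-(\lambda-\beta)p$, monotonicity of $\partial h$ gives
$$\|u\|^2\le(\lambda-\beta)\langle p,u\rangle.$$
Hence $\langle p,u\rangle\ge0$.

Put $w=x+(\beta/\lambda)p$, so that $z-w=u/\lambda$. The subgradient inequality at $z$ and the convexity of $\Delta$ give
$$\Delta(z-x)\le\Delta(w-x)+\langle g+\zeta,z-w\rangle\le\frac\beta\lambda\Delta(p)+\langle g+\zeta,z-w\rangle.\tag{13}$$
Substituting $g+\zeta=-(\beta p+c+u)$ yields (7). ∎

*Lemma 3.* (a) If $c=0$, take $B=\beta I$. Otherwise put $\rho=\rho(\kappa)$. In the orthonormal basis $p/\|p\|$, $c/\|c\|$, let
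$$B=\beta\begin{pmatrix}1&\rho\\ \rho&1+2\rho^2\end{pmatrix},$$
and let $B=\beta I$ on the orthogonal complement. The extreme eigenvalues are $\beta\big(1+\rho^2\pm\rho\sqrt{1+\rho^2}\big)$, with ratio $\big(\rho+\sqrt{1+\rho^2}\big)^2=\kappa$.

We have $Bp=\beta p+c$. Therefore $p^\top Bp=\beta\|p\|^2$ and $-g-Bp=v$. Also $\Pi_{\partial h(y)}(v+c)=v$, because $c\in N_{\partial h(y)}(v)$.

(b) There is $\lambda_0\ge\beta$ such that, for $\lambda\ge\lambda_0$, the point $x+s/\lambda$ satisfies the optimality condition for (3). For these $\lambda$,
$$\Delta(d(\lambda))=\langle g+\zeta,s\rangle/\lambda=-\langle s+c,s\rangle/\lambda>0.$$
On $[\beta,\lambda_0]$, the function $\Delta(d(\lambda))$ is bounded, and Lemma 2 gives $\langle d(\lambda),p\rangle\ge b:=\beta\|p\|^2/\lambda_0$.

Let $\theta:\mathbb R\to\mathbb R$ be convex and $C^2$, with bounded second derivative, zero on $(-\infty,b/2]$ and positive beyond. Set
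$$q(x+d)=\langle g,d\rangle+\tfrac12d^\top Bd+K\,\theta(\langle d,p\rangle).$$
This function has gradient $g$ and Hessian $B$ at $x$. For large $K$, we have $F(z(\lambda))>F(x)$ for all $\lambda\ge\beta$. ∎

## Appendix C. Proof of Theorem 1

**(i)⇒(ii).** Put $P=\partial h(y)$ and define
$$\psi(f)=\inf\{1/s:\ s>0,\ h\text{ is affine on }[y,y+sf]\}.$$
The cones $T_C(y)$, for cells $C\ni y$, cover $\mathbb R^n$ and have disjoint interiors. For $f\in T_C(y)$, the function $h$ is affine on $[y,y+sf]$ exactly when $y+sf\in C$. Thus
$$\psi(f)=\max\Big\{0,\ \max_{j\notin I_C(y)}\frac{\langle n_j,f\rangle}{\delta_j}\Big\}\qquad\text{on }T_C(y),\tag{14}$$
where $\delta_j>0$ is the distance from $y$ to the hyperplane of facet $j$. In particular, $\psi$ is continuous and piecewise linear.

*Step 1: $\psi$ is convex.* Choose finitely many hyperplanes such that each region they cut out lies in one cone $T_C(y)$ and $\psi$ is linear on it. By continuity, it suffices to prove convexity on segments that cross these hyperplanes transversally and one at a time.

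At such a crossing, the gradient of $\psi$ jumps from $b_-$ to $b_+=b_-+\mu\nu$. Here $\nu$ is the unit normal pointing to the new side. We must show $\mu\ge0$.

If both sides lie in the same cone, this follows from (14). Otherwise they lie in the cones of two cells $C_-$ and $C_+$. Then $\nu$ and $-\nu$ are outer normals of facets through $y$ of $C_-$ and $C_+$, respectively. By (14), $b_\pm$ is zero or a positive multiple of the normal of a different facet of $C_\pm$. Condition (i) gives $\langle b_-,\nu\rangle\le0\le\langle b_+,\nu\rangle$, so $\mu\ge0$.

*Step 2: the candidate point stays in the cells through $y$.* Let
$$\zeta=\Pi_P\big(v-(\lambda-\beta)p\big),\qquad f=\frac{v-(\lambda-\beta)p-\zeta}{\lambda},\qquad k=\zeta-v.$$
Formula (8) asserts that $z(\lambda)=y+f$. Since $f\in N_P(\zeta)$, we have $h'(y;f)=\langle\zeta,f\rangle$. We claim that $\psi(f)<1$.

Choose a cell $C\ni y$ with $f+sk\in T_C(y)$ for all small $s\ge0$, and put $I=I_C(y)$. By (5),
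$$\zeta-a_C=\sum_{i\in I}\mu_in_i,\qquad v-a_C=\sum_{i\in I}\omega_in_i,\qquad\mu_i,\omega_i\ge0.$$
Both $\langle\zeta,f\rangle$ and $\langle a_C,f\rangle$ equal $h'(y;f)$, and $\langle n_i,f\rangle\le0$ for $i\in I$. So $\mu_i>0$ implies $\langle n_i,f\rangle=0$. By the choice of $C$, it then implies $\langle n_i,k\rangle\le0$.

Lemma 1(b), applied to $k=\sum_{i\in I}(\mu_i-\omega_i)n_i$, gives $-k\in\operatorname{cone}\{n_i:i\in I\}$. By (i), $\langle n_j,k\rangle\ge0$ for every $j\notin I$. Hence (14) gives $\psi(f+sk)\ge\psi(f)$ for small $s\ge0$, and Step 1 extends this to all $s\ge0$.

Take $s=1/\lambda$. Since $f+k/\lambda=(1-\beta/\lambda)(x-y)$ and the step is confined,
$$\psi(f)\le(1-\beta/\lambda)\,\psi(x-y)<1.$$

*Step 3: optimality.* By Step 2, $h(y+f)=h(y)+\langle\zeta,f\rangle$. Together with $\zeta\in\partial h(y)$, this gives $\zeta\in\partial h(y+f)$. That is the optimality condition for (3) at $y+f$.

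**(ii)⇒(iii).** By (8), the vector $u$ of Lemma 2 satisfies $v-u\in P$. As $c\in N_P(v)$, we get $\langle c,u\rangle\ge0$. With $A=\beta p$, inequality (7) gives
$$-\lambda\Delta(d(\lambda))\ge(1-\vartheta)\|A\|^2+\langle A,u\rangle+\|u\|^2.$$
The scalar identity used in [1] holds for vectors as well:
$$(1-\vartheta)\|A\|^2+\langle A,u\rangle+\|u\|^2=\sigma(\vartheta)\|A+u\|^2+\frac{\|(1-2\vartheta)A-u\|^2}{4(1-\vartheta)}.\tag{15}$$
Since $A+u=\lambda d(\lambda)$, (9) follows.

**(iii)⇒(iv).** Let $L$ be a Lipschitz constant of $\nabla q$. An exact confined step satisfies
$$F(z(\lambda))-F(x)\le-\big(\tfrac34\lambda-\tfrac L2\big)\|d(\lambda)\|^2,$$
which is nonpositive for large $\lambda$.

**(iv)⇒(i).** Suppose that (i) fails. By Lemma 1(a), some cell, with gradient $a$, has adjacent facets $\Gamma_1,\Gamma_2$ with $\chi=\langle n_1,n_2\rangle\in(0,1)$. On $\operatorname{ri}\Gamma_i$ we have $\partial h=a+[0,J_i]\,n_i$ for some $J_i>0$.

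Fix $\rho=\rho(\kappa)>2/\chi$ and $0<\omega<\min\{J_1,J_2\}$. Since $n\ge3$, there are distinct $x^\circ,y^\circ\in\Gamma_1\cap\Gamma_2$. Put
$$p^\circ=y^\circ-x^\circ,\qquad u^\circ=\omega(n_2-\chi n_1),\qquad\beta=\|u^\circ\|/\|p^\circ\|,\qquad v=a+\omega n_2.$$
Note that $p^\circ\perp n_1,n_2$.

Let $x\in\operatorname{ri}\Gamma_1$ and $y\in\operatorname{ri}\Gamma_2$ tend to $x^\circ$ and $y^\circ$. Let $c$ be the projection of $n_1$ onto $\{p,n_2\}^\perp$, rescaled to length $\rho\beta\|p\|$. Then $c\in N_{\partial h(y)}(v)$. Put
$$\mu=\langle\beta p+\omega n_2,n_1\rangle,\qquad\zeta=a+\mu n_1,\qquad s=\beta p+v-\zeta.$$
We have $\mu\to\omega\chi\in(0,J_1)$ and $s\perp n_1$. So, close to the limit, $\zeta\in\partial h(x+\tau s)$ for all small $\tau\ge0$.

In the limit, $s$ tends to $\beta p^\circ+u^\circ$, and $c$ tends to a vector of length $\rho\|u^\circ\|$ along $n_1-\chi n_2$. The cosine of the angle between $n_1-\chi n_2$ and $n_2-\chi n_1$ is $-\chi$. Therefore
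$$\langle s+c,s\rangle\to(2-\rho\chi)\|u^\circ\|^2<0.$$
Lemma 3 gives a breakdown on a confined step. This also proves the quantitative statement. ∎

## Appendix D. Proof of Proposition 1

(a) The cells are the chambers of the hyperplanes $\alpha^\perp$, $\alpha\in R$.

Suppose that the condition holds and that a chamber has facets with $\langle n_1,n_2\rangle>0$. Then $n_1-sn_2\in R$ for some $s>0$. This functional is positive on the relative interior of facet 1 and negative on that of facet 2. Its hyperplane therefore cuts the chamber, a contradiction.

Conversely, let $\alpha,\alpha'$ violate the condition, and put $E=\{\alpha,\alpha'\}^\perp$. No hyperplane of the arrangement that contains $E$ cuts the wedge $\{w:\langle\alpha,w\rangle\le0\le\langle\alpha',w\rangle\}$. Near a generic point of $E$, this wedge thus coincides with a chamber. That chamber has the outer normals $\alpha$ and $-\alpha'$, whose inner product is positive.

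(b) Since the rows do not split, we can choose independent rows $\alpha_1,\dots,\alpha_r$ such that each $\alpha_j$ with $j\ge2$ is non-orthogonal to an earlier one. Let $V_j=\operatorname{span}\{\alpha_1,\dots,\alpha_j\}$, and let $W$ be the span of the rows in $V_j\setminus V_{j-1}$.

Suppose that a row $\alpha\in V_{j-1}$ is non-orthogonal to a row $\alpha'\in V_j\setminus V_{j-1}$. By (a), $\alpha+s\alpha'\in R$ for some $s\ne0$. This vector lies in $V_j\setminus V_{j-1}$, so $\alpha\in W$.

Thus each of $\alpha_1,\dots,\alpha_j$ lies in $W$ or in $W^\perp$. Their non-orthogonality graph is connected and $\alpha_j\in W$, so $W=V_j$. Hence $V_j\setminus V_{j-1}$ contains at least $j$ rows. Summing over $j$ proves the claim. ∎

## Appendix E. Proof of Proposition 2

Let $h$ be non-obtuse and $\lambda=\max\{\beta,L\}$. By (9), $F(z(\lambda))\le F(x)$ for every consistent $q$. For short steps, $\zeta=\Pi_P(v-(\lambda-\beta)p)$ lies in $\operatorname{ri}P$. By Appendix C, $f=z(\lambda)-y$ lies in $N_P(\zeta)=(\operatorname{par}P)^\perp$, and $h(y+f)=h(y)+\langle\zeta,f\rangle$. This equality then holds with any element of $P$ in place of $\zeta$. Hence $P\subseteq\partial h(z(\lambda))$.

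Now suppose that $h$ is not non-obtuse. Take $\Gamma_1,\Gamma_2,\chi$ and $v=a+\omega n_2$ as in Appendix C, and put $\beta=1$ and $L>8(1+\omega)$. Place the origin in $\operatorname{ri}(\Gamma_1\cap\Gamma_2)$, and take a unit vector $e\perp n_1,n_2$. Choose $\xi_1,\xi_2\in\operatorname{span}\{n_1,n_2\}$ with $\langle\xi_i,n_i\rangle=0$ and $\langle\xi_i,n_j\rangle=-1$ for $j\ne i$. For small $r\in(0,\chi)$, set
$$x=r^2\xi_1\in\operatorname{ri}\Gamma_1,\qquad y=re+r^3\xi_2\in\operatorname{ri}\Gamma_2,$$
so that $\|p\|\le2r$.

Suppose that $z=x+d$ is safe. By Lemma 3(a), $g=-p-v-c$ gives a consistent $q$ for every $c\perp p,n_2$. As $c$ can be arbitrarily large, $d=tp+sn_2$ for some scalars $t,s$.

The inclusion $\partial h(z)\supseteq\partial h(y)$ forces $z\in\Gamma_2$. From $\langle n_2,z\rangle=0$ we get $s=(1-t)r^2$. Then $\langle n_1,z\rangle\le0$ reads $\chi(1-t)\le tr$, so $t\ge\frac12$. Thus $\|d\|\ge\langle d,e\rangle\ge r/2$, and
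$$F(z)-F(x)=-\langle p,d\rangle-\omega r^2+\tfrac L2\|d\|^2\ge\big(\tfrac L8-1-\omega\big)r^2>0.$$
So these arbitrarily short steps have no safe point. ∎

## Appendix F. Proof of Theorem 2

(a) The Kantorovich inequality gives $\|Bp\|\le\frac{\kappa+1}{2\sqrt\kappa}\,\beta\|p\|$. Since $Bp-\beta p\perp p$, it follows that $\|Bp-\beta p\|\le\rho\beta\|p\|$, where $\rho=\rho(\kappa)<2$.

Put $A=\beta p$. Because $-g-Bp\in\partial h(y)$,
$$\|c\|=\operatorname{dist}(-g-\beta p,\partial h(y))\le\rho\|A\|.$$
Use (7), then $\langle A,u\rangle\ge0$, and finally (15) with $\vartheta=0$:
$$\begin{aligned}-\lambda\Delta(d(\lambda))&\ge\|A\|^2+\langle A,u\rangle+\|u\|^2-\rho\|A\|\|u\|\\&\ge\big(1-\tfrac\rho2\big)\big(\|A\|^2+\langle A,u\rangle+\|u\|^2\big)\\&\ge\tfrac34\big(1-\tfrac\rho2\big)\|A+u\|^2.\end{aligned}$$
This is (10). Termination follows from $F(x+d)-F(x)\le\Delta(d)+\frac L2\|d\|^2$.

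(b) Take two cells with a common facet and gradients $\zeta$ and $v$. The vector $u=v-\zeta\neq0$ is normal to the facet. Choose distinct $x^\circ,y^\circ$ in its relative interior, and set
$$\beta=\|u\|/\|y^\circ-x^\circ\|,\qquad x=x^\circ-\delta u,\qquad y=y^\circ+\delta u.$$
For small $\delta>0$, the function $h$ has gradient $\zeta$ near $x$ and gradient $v$ near $y$.

Let $c$ be the projection of $-u$ onto $p^\perp$, rescaled to length $\rho(\kappa)\beta\|p\|$, and let $s=\beta p+u$. As $\delta\to0$,
$$\langle s+c,s\rangle\to(2-\rho(\kappa))\|u\|^2<0.$$
Lemma 3 applies.

(c) Let $S$ be the three-dimensional space of vectors that are constant on the first $N$ entries and on the last $N$ entries. On $S$, the function $h$ equals $|\langle m_1,\cdot\rangle|+|\langle m_2,\cdot\rangle|$, where
$$m_1=e_{N+1}-\frac1N\sum_{i\le N}e_i,\qquad m_2=e_{N+1}-\frac1N\sum_{i>N+1}e_i.$$
These vectors lie in $S$, and their cosine is $\chi=N/(N+1)$. If $\rho(\kappa)>2+2/N$, Appendix C supplies data in $S$ that satisfy Lemma 3 for $h|_S$.

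The same data work for $h$. Averaging the two blocks does not increase total variation, so $h\circ\Pi_S\le h$. Hence every subgradient of $h|_S$ is a subgradient of $h$. Also $\Pi_S\partial h(y)\subseteq\partial(h|_S)(y)$, so $c\in S$ remains normal to $\partial h(y)$ at $v$. Finally, $h$ is affine on $[x,y]$, so the step is confined. ∎

## Appendix G. Proof of Theorem 3

*Step 1: descent.* By (12), $\Delta(p_k)=\langle g_k+a_k,p_k\rangle\le-(1-\vartheta_k)\beta_k\|p_k\|^2$. Also $p_k\ne0$. Otherwise $x_k$ would minimize $\langle g_k+a_k,\cdot\rangle$ on $\Phi_k$, although $F'(x_k;-r_k)=-\|r_k\|^2<0$.

For the path (11) with $\lambda>\beta$, apply (13) with the subgradient $\zeta=-g-(\hat z-w)/\tau\in\partial h(\hat z)$. Since $1/\tau\ge\lambda$,
$$\Delta(\hat z-x)\le-\lambda\big(\tfrac12\|w-x\|^2+\|\hat z-w\|^2\big)\le-\tfrac\lambda3\|\hat z-x\|^2.\tag{16}$$
These inequalities also hold at $\lambda=\beta$, where $\hat z=w$. For the path (3), the bound $\Delta(d)\le-\frac\lambda3\|d\|^2$ follows from (9).

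In both cases every trial with $\lambda\ge6L$ passes (4), so $m\le\lambda_k\le\bar\lambda$. Summing (4) gives $x_{k+1}-x_k\to0$. For (3), Lemma 2 then gives $p_k\to0$. For (11), this follows from the first inequality in (16), whose left side tends to zero. By (12), $\varepsilon_k\to0$.

*Step 2: behavior near an accumulation point.* Let $x_k\to\bar x$ along a subsequence. Put $\bar g=\nabla q(\bar x)$ and
$$\varphi(w)=\langle\bar g,w-\bar x\rangle+h(w)-h(\bar x).$$
We claim that, for all large $k$ in the subsequence,
$$\min_{\Phi_k}\varphi=\varphi(y_k)=0\qquad\text{and}\qquad\varphi(x_{k+1})\le0.\tag{17}$$

The objects $a_k$, $\Phi_k$, $N_{\Phi_k}(y_k)$, $\partial h(y_k)$ and $\partial h(x_{k+1})$ take finitely many values. Splitting the subsequence, we may assume that they are constant, and we call them $a,\Phi,N,P,Q$.

Passing to the limit in (12) gives $-\bar g-a\in N$. So each $y_k$ minimizes $\varphi$ on $\Phi$. The minimum is zero, because $y_k\to\bar x$.

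Consider the path (3), and let $\bar v=\Pi_P(-\bar g)$. By (8) and Lemma 2, the vectors $\Pi_P(v_k-(\lambda_k-\beta_k)p_k)$ lie in $Q$. They tend to $\bar v$, so $\bar v\in P\cap Q$. With $f=x_{k+1}-y_k$ and $\bar c=-\bar g-\bar v$, this gives
$$\varphi(x_{k+1})=\varphi(x_{k+1})-\varphi(y_k)=-\langle\bar c,f\rangle.$$
Both $\bar c$ and $f$ lie in $N_P(\bar v)$, the latter by monotonicity of $\partial h$.

Write $\bar v$ as a convex combination of gradients of cells through $y_k$, and let $C$ be a cell with positive weight. Then $\bar c,f\in N_P(a_C)=T_C(y_k)$. The cone $N$ lies in the span of facet normals through $y_k$, so (6) gives
$$\bar c=(-\bar g-a)+(a-\bar v)\in\operatorname{par}P=\operatorname{span}\{n_i:i\in I_C(y_k)\}.$$
Lemma 1(b) now yields $-\bar c\in N_C(y_k)$. Thus $\langle\bar c,f\rangle\ge0$, as required.

Consider the path (11). If $\lambda_k=\beta_k$, then $x_{k+1}=y_k$ and the claim holds. At the other indices, $\tau_k\ge(1-1/\gamma)/\bar\lambda$. If there are infinitely many of them, the subgradients $-g_k-(x_{k+1}-w_k)/\tau_k\in Q$ tend to $-\bar g$. Then $-\bar g\in Q$, so $x_{k+1}$ minimizes $\varphi$ and $\varphi(x_{k+1})\le\varphi(\bar x)=0$. This proves (17).

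*Step 3: stationarity.* Suppose that $\bar x$ is not stationary. Along the subsequence, $x_{k+1}\to\bar x$, and eventually $\partial h(x_{k+1})\subseteq\partial h(\bar x)$. Hence $\|r_{k+1}\|$ is bounded away from zero. For large $k$,
$$\varphi'(x_{k+1};-r_{k+1})=-\|r_{k+1}\|^2+\langle g_{k+1}-\bar g,r_{k+1}\rangle<0.$$
Since $\varphi(x_{k+1})\le0$, the function $\varphi$ is negative somewhere on $\Phi_{k+1}$. This contradicts (17) for the shifted subsequence. ∎

## Appendix H. Proofs of Theorems 4 and 5

*Theorem 4.* For $w$ near $x^\star$, the set $\partial h(w)$ is the face of $\partial h(x^\star)$ exposed by $w-x^\star$. It is all of $\partial h(x^\star)$ exactly when $w\in x^\star+\mathcal T$. The proper faces are at positive distance from $-\nabla q(x^\star)$, so nearby stationary points lie in $x^\star+\mathcal T$.

Near $x^\star$, the restriction of $F$ to this affine space is $C^2$ with a nonsingular Hessian. Thus $x^\star$ is an isolated stationary point. The iterates are bounded and $x_{k+1}-x_k\to0$, so their accumulation points form a connected set. By Theorem 3, $x_k\to x^\star$.

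Take $\bar x=x^\star$ in (17). Near $x^\star$,
$$\varphi(w)=\max_{v\in\partial h(x^\star)}\langle v+\nabla q(x^\star),\,w-x^\star\rangle.$$
By the relative interior condition, this is positive off $x^\star+\mathcal T$. So (17) places $y_k$ and $x_{k+1}$ in $x^\star+\mathcal T$ for large $k$. ∎

*Theorem 5.* We follow the Dennis–Moré argument [14], as in [1]. Let $G$ be the gradient of $F$ on $x^\star+\mathcal T$. By Theorem 4 and (6), $N_{\Phi_k}(y_k)\perp\mathcal T$ for large $k$. Hence (12) gives
$$G(x_k)+\Pi_{\mathcal T}B_kp_k=o(\|p_k\|).$$
Taylor expansion and the hypothesis on $B_k$ yield
$$F(y_k)-F(x_k)=-\tfrac12\beta_k\|p_k\|^2+o(\|p_k\|^2),\qquad G(y_k)=o(\|p_k\|).$$
By the first relation, $y_k$ eventually passes (4). By the second and nonsingularity, $\|y_k-x^\star\|=o(\|p_k\|)$. Since $\|p_k\|\le\|y_k-x^\star\|+\|x_k-x^\star\|$, the rate follows. ∎
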